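# THE NUMBER OF CONVEX PROGRAMS NEEDED TO SOLVE A PARAMETRIC MASTER PROBLEM WITH SEVERAL COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex problems that become convex when a scalar parameter is fixed. The parameter ranges over a bounded interval and enters a fixed number $m\ge2$ of constraints, which are concave and Lipschitz in it. Grid search finds an $\epsilon$-optimal solution with $O(1/\epsilon)$ convex programs. We give a branch-and-bound algorithm that needs $O(\epsilon^{-m/(m+2)})$. For every $m$ it attains the best exponent $\rho_m$ possible for any method that accesses the convex feasible set through convex programs. We prove that $\rho_2=1/2$, that $\rho_3>1/2$, and that $\rho_m\ge1-O(m^{-1/3}\log m)$. Thus the optimal exponent takes infinitely many values between $1/2$ and $1$. Under the strong exponential time hypothesis, these explicit lower bounds also hold for the running time on linear instances. Upper and lower bounds are also given for several parameters.

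## 1 Introduction

We ask how many convex programs are needed to solve the nonconvex problem

$$(1.1)\quad\left|\begin{array}{ll}\text{minimize}&f_0(x)\\ \text{subject to}&x\in X,\quad \xi\in[1,2]^p,\\ &g_i(x,\xi)\le0,\quad i=1,\dots,m,\end{array}\right.$$

where $X\subset R^n$ is compact and convex, $f_0$ and $g_i$ are convex in $x$, and $g_i$ is concave and Lipschitz in $\xi$. The numbers $p$ and $m$ are fixed and $n$ is arbitrary. A typical case is a linear program in which $m$ rows depend affinely on a parameter.

Kuno, Konno and Yamamoto [12] reduced a convex program with an additional constraint $f_1(x)f_2(x)\le1$ to a master problem of this kind, with $p=1$ and $m=2$. For a fixed parameter range, their depth bound gives $O(1/\epsilon)$ convex programs, the order of a grid search. The same approach is used in robust control [17]. Exact solution is NP-hard already for linear factors [13], and hence for one-parameter linear programs [4].

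Branching on $\xi$ alone is also the basis of general methods [3,6]. Their relaxations may converge only to first order [10], whereas a concave quadratic objective of rank $p$ needs only $O(\epsilon^{-p/2})$ convex programs [16]. One would therefore expect the exponent for (1.1) to be either $p/2$ or $p$.

We show that in general it is neither. For $p=1$, let $\rho_m$ be the least exponent of $1/\epsilon$ attainable by an algorithm that may minimize arbitrary convex functions over $X$. Our results are as follows.

(i) A branch-and-bound algorithm attains $\rho_m$ for every $m\ge2$ (Theorem 4.2).

(ii) The exponents satisfy (Theorem 4.6)

$$(1.2)\qquad \rho_2=\frac12,\qquad \frac12<\rho_m\le\frac m{m+2}\quad(m\ge3),\qquad \rho_m\ge1-O\Big(\frac{\log m}{m^{1/3}}\Big).$$

(iii) For $m>p$, $O(\epsilon^{-p(1-1/m)})$ convex programs suffice (Theorem 3.3). For fixed $p$, the optimal exponent tends to $p$ as $m\to\infty$ (Theorem 4.6).

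(iv) Under the strong exponential time hypothesis, the explicit lower bounds in (ii) and (iii) hold for every algorithm on linear instances (Theorem 4.7).

So the master problem of [12] is the last case with exponent $1/2$. Grid search can be beaten by a power of $\epsilon$ for each fixed $m$, but not uniformly in $m$. The value $\rho_2=1/2$ is what the approximation of convex curves [5] suggests. For general one-parameter problems with $m\ge3$, we know of no earlier upper exponent below $1$ or lower exponent above $1/2$.

The algorithm stores multipliers, as generalized Benders decomposition does [7]. Its new feature is that an interval is discarded by combining its own multipliers with those found at distant parameter values. The lower bounds come from self-similar sets in the Heisenberg group.

Section 2 describes the problem and the model of computation. Section 3 gives the algorithms, and Section 4 proves the lower bounds.

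## 2 Problem with Several Coupling Constraints

The Euclidean norm is denoted by $\|\cdot\|$, and $u^+$ is the componentwise positive part of $u$. Constants in estimates with respect to $\epsilon$ may depend on $m$ and $p$, but never on $n$ or $X$.

### 2.1 Master problem

We call (1.1) the master problem MP and write $g=(g_1,\dots,g_m)$, with $m\ge2$. The set $X$ is nonempty, compact and convex, and $f_0$ and $g_i(\cdot,\xi)$ are finite convex functions on $R^n$. For $x\in X$, each $g_i(x,\cdot)$ is concave, and $g$ is scaled so that

$$(2.1)\qquad\|g(x,\xi)-g(x,\xi')\|\le\|\xi-\xi'\|_1 .$$

No constraint qualification is assumed. An instance is *linear* if $X$ is a polytope given by inequalities, $f_0$ is linear, $g$ is affine in each of $x$ and $\xi$, and all data are rational.

Smooth dependence on $\xi$ is covered at the cost of $p$ more constraints. Suppose that $g_i(x,\xi)-\Lambda\|\xi\|^2$ is concave in $\xi$ for a constant $\Lambda\ge0$. Append variables $y\in[1,2]^p$ to $x$, and impose $g_i+\Lambda(\|y\|^2-\|\xi\|^2)\le0$ and $\xi-y\le0$. The new problem is equivalent to the old one, and a violation of $\epsilon$ in it gives a violation of at most $(1+4p\Lambda)\epsilon$ in the old one.

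Our motivating example is

$$\text{P}\left|\begin{array}{ll}\text{minimize}&f_0(x)\\ \text{subject to}&x\in X,\quad f_1(x)\cdot f_2(x)\le1,\end{array}\right.$$

where $f_1=\max_{i\in I}u_i/w_i$ and $f_2=\max_{i\in J}u_i/w_i$. Here $I,J$ partition $\{1,\dots,m\}$, the $u_i$ are convex, the $w_i$ are concave, and all of them take values in a fixed interval $[1/\Gamma,\Gamma]$ on $X$. As in [12], the product constraint holds if and only if some $\xi\in[\Gamma^{-2},\Gamma^2]$ satisfies

$$(2.2)\qquad \xi u_i(x)-w_i(x)\le0\quad(i\in I),\qquad u_i(x)-\xi w_i(x)\le0\quad(i\in J).$$

After rescaling, this is an instance of MP with $p=1$. The problem of [12] is the case $m=2$, $w_1=w_2=1$.

### 2.2 $\epsilon$-optimal solution

Let $0<\epsilon\le1/2$. Following [12], we relax the nonconvex constraints but allow no loss in the objective. A pair $(x,\xi)\in X\times[1,2]^p$ is *$\epsilon$-feasible* if $g_i(x,\xi)\le\epsilon$ for all $i$. It is *$\epsilon$-optimal* if in addition $f_0(x)$ does not exceed the optimal value of MP. To *solve* MP is to return such a pair or to report correctly that MP is infeasible.

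When we count convex programs, the algorithm knows $f_0$ and $g$ but not $X$. In one step it chooses any closed convex function $\psi:R^n\to R\cup\{+\infty\}$. It receives a minimizer of $\psi$ over $X$, or learns that $\psi=+\infty$ on $X$. All other computation is free. For $p=1$, let $N_m(\epsilon)$ be the least number of steps with which a deterministic algorithm solves every instance, and put

$$\rho_m=\limsup_{\epsilon\to0+}\frac{\log N_m(\epsilon)}{\log(1/\epsilon)}.$$

Our algorithms use $X$ only through the following procedure, which takes two steps. The incumbent value is initially $+\infty$.

**Procedure A$(\xi)$**

1° Minimize $f_0(x)$ subject to $x\in X$ and $g_i(x,\xi)\le\epsilon$ for all $i$. Let $z(\xi)$ be the value, with $z(\xi)=+\infty$ if there is no solution. Update the incumbent if $z(\xi)$ improves it.

2° Minimize $\|g(x,\xi)^+\|^2$ subject to $x\in X$ and $f_0(x)\le z(\xi)$. Let $x'$ be a solution and let $r=g(x',\xi)^+$.

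3° If $\|r\|\ge\epsilon$, let $\lambda(\xi)=r/\|r\|$. Otherwise let $\lambda(\xi)=(1,0,\dots,0)$. □

**Lemma 2.1** *If $x\in X$ and $f_0(x)<z(\xi)$, then $\lambda(\xi)\cdot g(x,\xi)\ge\epsilon$.*

*Proof:* If $\|r\|<\epsilon$, then $(1-\theta)x'+\theta x$ is feasible in 1° for small $\theta>0$ and has value below $z(\xi)$. This is impossible, so $\|r\|\ge\epsilon$. Now $r$ is the point of least norm in the convex set

$$\{u\mid u\ge g(y,\xi)\text{ for some }y\in X\text{ with }f_0(y)\le z(\xi)\}.$$

This set contains $g(x,\xi)$, whence $r\cdot g(x,\xi)\ge\|r\|^2$. □

## 3 Branch-and-Bound Method

### 3.1 Fathoming test

Let $S$ be the set of points at which Procedure A has been called. We say that a feasible pair $(x^*,\xi^*)$ is *missed* if $f_0(x^*)<z(c)$ for all $c\in S$. If no pair is missed at termination, then either the incumbent is $\epsilon$-optimal, or there is no incumbent and MP is infeasible. Since $g(x^*,\xi^*)\le0$, Lemma 2.1 shows that a missed pair satisfies

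$$(3.1)\qquad\lambda(c)\cdot\big(g(x^*,c)-g(x^*,\xi^*)\big)\ge\epsilon,\qquad\forall c\in S.$$

Let $p=1$. For an interval $[a,b]$ with $a,b\in S$, consider the following system in $v\in R^m$:

$$\text{T}(a,b)\left|\begin{array}{ll}(c-a)\,\lambda(c)\cdot v\ge\epsilon,&c\in S,\ c\ge b,\\ (c-b)\,\lambda(c)\cdot v\ge\epsilon,&c\in S,\ c\le a,\\ \|v\|\le1.\end{array}\right.$$

It is a least-norm problem in $m$ variables and does not involve $X$.

**Lemma 3.1** *If $(x^*,\xi^*)$ is missed and $\xi^*\in[a,b]$, then* T$(a,b)$ *has a solution.*

*Proof:* Let $v$ be a one-sided derivative of $g(x^*,\cdot)$ at $\xi^*$. Then $\|v\|\le1$, and concavity gives $g(x^*,c)-g(x^*,\xi^*)\le(c-\xi^*)v$. By (3.1),

$$(c-\xi^*)\,\lambda(c)\cdot v\ge\epsilon,\qquad\forall c\in S.$$

The left side does not decrease when $\xi^*$ is replaced by $a$ for $c\ge b$, or by $b$ for $c\le a$. □

### 3.2 Branch-and-bound algorithm

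**Algorithm B**

**Stage 1** Call A(1) and A(2). Let $\mathcal Q=\{[1,2]\}$.

**Stage 2** While $\mathcal Q$ is nonempty, perform the following round. First delete every $[a,b]\in\mathcal Q$ for which T$(a,b)$ has no solution. Then call Procedure A at the midpoint of each surviving interval, and replace that interval by its two halves. □

**Theorem 3.2** *For $p=1$, Algorithm* B *solves* MP *with $O(\epsilon^{-m/(m+2)})$ convex programs.*

*Proof:* All intervals of a round have the same length $h$. If $h<\epsilon$, the inequality for $c=b$ cannot hold, so the algorithm terminates. By Lemma 3.1, no pair is missed at the end.

Let $h\ge\epsilon$. List the survivors of the round from left to right as $[a_j,b_j]$, $j=1,\dots,M_h$, and let $v_j$ solve T$(a_j,b_j)$. The points $y_j=\lambda(a_j)/\|\lambda(a_j)\|_1$ lie in the standard simplex and satisfy

$$y_j\cdot v_j\le-\eta,\qquad y_k\cdot v_j>0\quad(k>j),\qquad\text{where }\eta=\frac{\epsilon}{h\sqrt m}.$$

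Hence, for $j<M_h$, the point $y_j$ has distance at least $\eta$ from $\operatorname{conv}\{y_k\mid k>j\}$.

We use a cap-volume argument in the spirit of [5]. Let $K_j$ be the unit neighborhood of $\operatorname{conv}\{y_k\mid k\ge j\}$ within the hyperplane of the simplex. Then $K_j\setminus K_{j+1}$ contains an open cap of height $\eta$ of an $(m-1)$-dimensional unit ball. Such a cap has volume $\Omega(\eta^{m/2})$, while $K_1$ has bounded volume. Therefore

$$M_h\le\min\{1/h,\ O((h/\epsilon)^{m/2})\}.$$

The two bounds have the same order at $h=\epsilon^{m/(m+2)}$. Summing the two geometric series over $h=1,1/2,1/4,\dots$ gives the claim. □

### 3.3 Several parameters

For general $p$ we use a weaker test that needs only sorting. Let $e_l$ be the $l$th unit vector.

**Algorithm C**

**Stage 1** Let $h=1$ and $\mathcal Q=\{[1,2]^p\}$.

**Stage 2** Call A$(a)$ for every cube $a+[0,h]^p$ in $\mathcal Q$. Stop if $ph<\epsilon$. Otherwise partition $R^m$ into grid cells of side $\epsilon/(4mph)$, and color each such corner $a$ by the cell containing $\lambda(a)$.

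**Stage 3** Delete the cube at $a$ if, for every $l=1,\dots,p$, Stage 2 of this round gave the same color to a corner $a+s_le_l$ with $s_l\ge ph$. Split each survivor into $2^p$ cubes, halve $h$, and return to Stage 2. □

**Theorem 3.3** *Let $m>p$. Algorithm* C *solves* MP *with $O(\epsilon^{-p(1-1/m)})$ convex programs. On linear instances its running time is $\epsilon^{-p(1-1/m)}$ times a polynomial in the bit length of the instance and of $\epsilon$.*

*Proof:* Suppose that $(x^*,\xi^*)$ is missed at the end, and consider a cube $a+[0,h]^p$ of $\mathcal Q$ containing $\xi^*$. By (2.1) and (3.1) we have $ph\ge\epsilon$. It thus suffices to show that the cube is not deleted in Stage 3.

Suppose that it is, and write $\xi^*=a+t$. Put $c_l=a+s_le_l$ and $\theta_l=t_l/s_l\le1/p$ for $l\ge1$. Put $c_0=a$ and $\theta_0=1-\sum_{l\ge1}\theta_l$. Then

$$\xi^*=\sum_{l=0}^p\theta_lc_l,\qquad\sum_{l=0}^p\theta_l\|c_l-\xi^*\|_1\le2\|t\|_1\le2ph.$$

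Since the $c_l$ have the same color, (3.1) gives

$$\epsilon\le\lambda(a)\cdot\big(g(x^*,c_l)-g(x^*,\xi^*)\big)+\frac{\epsilon}{4ph}\|c_l-\xi^*\|_1 .$$

Average these inequalities with weights $\theta_l$. By concavity the first terms have nonpositive average, and we obtain the contradiction $\epsilon\le\epsilon/2$.

For $ph\ge\epsilon$, only $O((h/\epsilon)^{m-1})$ cells meet the unit sphere. On each grid line parallel to $e_l$, at most $p$ corners of one color have no partner in direction $e_l$. So the number of survivors is at most

$$\min\{h^{-p},\ O(h^{-(p-1)}(h/\epsilon)^{m-1})\}.$$

As $m>p$, the sum over all rounds has the order of the term with $h=\epsilon^{1-1/m}$.

On a linear instance, Procedure A solves a linear program and a convex quadratic program of polynomial size, which takes polynomial time [11]. Stage 3 is carried out by sorting the corners by line and color. □

## 4 Lower Bounds

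### 4.1 Ladders

An *$\epsilon$-ladder* of length $N$ consists of points $\xi_1,\dots,\xi_N\in[1,2]^p$ and $m\times p$ matrices $V_1,\dots,V_N$, whose columns have norm at most one, with the following property. For every $\xi\in R^p$ there is a unit vector $\lambda\ge0$ such that the $N$ numbers

$$\lambda\cdot V_k(\xi-\xi_k)$$

are nonnegative, and all but at most one of them are at least $\epsilon$.

**Lemma 4.1** *Suppose there is an $\epsilon$-ladder of length $N\ge2$. Then every deterministic algorithm needs at least $N$ convex programs in the worst case to solve* MP *with tolerance $\epsilon/(3\sqrt m)$. Every randomized algorithm with success probability $2/3$ needs at least $N/3$. This holds with $f_0=0$ and $n=m(p+1)$.*

*Proof:* Let the variable be $x=(V,w)$ and let $g(x,\xi)=V\xi-w$. Let $\Theta_0$ be the set of probability vectors $\theta\in R^N$ with $\theta_k\le1/2$ for all $k$. Define $\Theta_j$ by dropping the bound on $\theta_j$. For $j=0,\dots,N$, let $X_j$ be the image of $\Theta_j$ under

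$$\theta\mapsto\sum_k\theta_k(V_k,V_k\xi_k).$$

The instances $X_1,\dots,X_N$ are feasible. On $X_0$ the ladder property gives $\lambda\cdot g\ge\epsilon/2$, so $\max_ig_i\ge\epsilon/(2\sqrt m)$. The only correct output for $X_0$ is therefore "infeasible."

Let $\nu$ be the minimum of a query $\psi$ over $X_0$. We claim that the convex set $\{\psi<\nu\}$ meets at most one $X_j$. Otherwise it contains the images of some $\theta\in\Theta_j$ and $\theta'\in\Theta_k$ with $j\ne k$. Then $\theta_j>1/2\ge\theta'_j$. The segment between $\theta$ and $\theta'$ has a point with $j$th coordinate $1/2$. This point lies in $\Theta_0$, contradicting the definition of $\nu$.

Thus the answer for $X_0$ is valid for all but one $X_j$, and we let the oracle for $X_j$ give that answer whenever it is valid. A run of $Q$ steps on $X_0$ then coincides with the run on $X_j$ for all but $Q$ indices $j$. A deterministic algorithm needs $Q\ge N$. A randomized one reports "infeasible" on some $X_j$, $j\ge1$, with probability at least $2/3-Q/N$, so it needs $Q\ge N/3$. □

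The survivors of Algorithm B themselves form a ladder, and this proves its optimality.

**Theorem 4.2** *For $p=1$ and every $m\ge2$, Algorithm* B *uses*

$$O\Big(\log(1/\epsilon)\,\big(1+N_m(\epsilon/(12\sqrt m))\big)\Big)$$

*convex programs. In particular, it attains the exponent $\rho_m$.*

*Proof:* Take the survivors $[a_j,b_j]$ of one round, their midpoints $\xi_j$, and the solutions $v_j$ of their tests. Given $\xi\in R$, let $\xi_j$ be a nearest midpoint. Put $c=a_j$ if $\xi\le\xi_j$ and $c=b_j$ otherwise. By T$(a_j,b_j)$ we have $(\xi-\xi_j)\lambda(c)\cdot v_j\ge0$.

For $k<j$ we have $c\ge b_k$, $c-a_k\le2(\xi_j-\xi_k)$ and $\xi-\xi_k\ge(\xi_j-\xi_k)/2$. Hence T$(a_k,b_k)$ gives

$$(\xi-\xi_k)\,\lambda(c)\cdot v_k\ge\epsilon/4.$$

The case $k>j$ is symmetric. So the pairs $(\xi_k,v_k)$ form an $\epsilon/4$-ladder. Apply Lemma 4.1 to each of the $O(\log(1/\epsilon))$ rounds. □

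### 4.2 Self-similar ladders

For points $P=(\alpha,\beta,\gamma)$ and $\bar P=(\bar\alpha,\bar\beta,\bar\gamma)$ of $R^D\times R^D\times R$, define

$$W(P,\bar P)=\bar\gamma-\gamma-\beta\cdot(\bar\alpha-\alpha).$$

We use the dilation $\delta\circ P=(\delta\alpha,\delta\beta,\delta^2\gamma)$, which multiplies $W$ by $\delta^2$, and the Heisenberg product

$$P^1\cdots P^\ell=\Big(\sum_l\alpha^l,\ \sum_l\beta^l,\ \sum_l\gamma^l+\sum_{l<k}\beta^l\cdot\alpha^k\Big).$$

Splitting $\sum_{l,k}\beta^l\cdot(\bar\alpha^k-\alpha^k)$ into the terms with $l=k$, $l<k$ and $l>k$, we obtain

$$(4.1)\quad W(P^1\cdots P^\ell,\bar P^1\cdots\bar P^\ell)=\sum_lW(P^l,\bar P^l)+\sum_{l<k}\big[(\bar\beta^l-\beta^l)\cdot\bar\alpha^k-\beta^k\cdot(\bar\alpha^l-\alpha^l)\big].$$

Let $q\ge2$ be a power of two and let $0<\mu\le1\le H$. A *$(q,\mu,H)$-seed* in dimension $D$ is a list of rational points $P_a=(\alpha_a,\beta_a,\gamma_a)$, $a=0,\dots,q-1$, such that for all $a\ne b$,

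$$(4.2)\qquad\begin{aligned}&\mu\le\operatorname{sign}(b-a)\,W(P_a,P_b)\le H,\qquad\|\alpha_a\|,\|\beta_a\|\le H,\\ &\|\alpha_b-\alpha_a\|,\ \|\beta_b-\beta_a\|\le H\,|W(P_a,P_b)|^{1/2}.\end{aligned}$$

Its *rate* is

$$\sigma=\frac{\log q}{\log(2^{15}qH^4/\mu)}.$$

Let $\sigma_m$ be the supremum of the rates of seeds in dimension $m-2$. Appending zero coordinates shows that $\sigma_m$ is nondecreasing.

Fix a seed. Put $\kappa=1/(32q)$, and choose a rational $\delta$ between $\sqrt\mu/(32H^2)$ and $\sqrt\mu/(16H^2)$. Then $\delta^2\kappa\ge q^{-1/\sigma}$. For a word $t\in\{0,\dots,q-1\}^\ell$ with $\ell\ge3$, define

$$P(t)=(\delta\circ P_{t_1})(\delta^2\circ P_{t_2})\cdots(\delta^\ell\circ P_{t_\ell}),\qquad\xi(t)=1+\sum_{l=1}^\ell\kappa^lt_l .$$

To obtain short linear programs later, we state the key inequality for the relaxation of Sherali and Adams [15]. Call a function of $t$ *local* if it depends on at most three letters. Let $\mathcal E$ be the set of linear functionals $E$ on the span of the local functions such that $E[1]=1$ and $E[f]\ge0$ for every nonnegative local $f$.

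This set contains the expectation under every distribution on words. It is also a polytope with $O(\ell^3)$ variables and inequalities. Indeed, products of at most three indicators $\mathbf 1(t_l=a)$, with $a\ne0$ and distinct $l$, form a basis of the span. Nonnegativity need only be imposed on the indicators of assignments to three letters.

**Lemma 4.3** *Let $\xi\in R$, and let the word $s$ minimize $|\xi(s)-\xi|$. Then every $E\in\mathcal E$ satisfies*

$$E\big[(\xi(t)-\xi)\,W(P(s),P(t))\big]\ge\frac\mu4\,q^{-\ell/\sigma}\sum_lE[\mathbf 1(t_l\ne s_l)].$$

*Proof:* Put $d=\xi-\xi(s)$, $\Delta_l=t_l-s_l$ and $W_l=W(P_{s_l},P_{t_l})$. Then $W_l$ has the sign of $\Delta_l$. By (4.2), the $(l,k)$ bracket in (4.1) has absolute value at most

$$2H^2\delta^{l+k}|W_l|^{1/2}\le2H^2\mu^{-1/2}\delta^{l+k}|W_l|.$$

By the choice of $\delta$, we can therefore write

$$(4.3)\qquad W(P(s),P(t))=\sum_l\delta^{2l}W_l\Big(1+\sum_{k>l}r_{lk}\Big),\qquad\sum_{k>l}\max|r_{lk}|\le\frac14,$$

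where $r_{lk}$ depends only on $t_l$ and $t_k$. Multiply the $l$th summand by

$$\xi(t)-\xi=(\kappa^l\Delta_l-d)+\sum_{j\ne l}\kappa^j\Delta_j,$$

and put $y_l=(\delta^2\kappa)^lE[W_l\Delta_l]\ge0$. After the sum over $k$ is expanded, each pointwise estimate below involves at most three letters. It is thus preserved by $E$.

Replacing $s_l$ by $t_l$ cannot bring $\xi(s)$ closer to $\xi$, so $|\kappa^l\Delta_l-d|\ge|d|$. Squaring gives $\Delta_l(\kappa^l\Delta_l-d)\ge\kappa^l\Delta_l^2/2$, and hence

$$W_l(\kappa^l\Delta_l-d)\ge\kappa^lW_l\Delta_l/2\ge0.$$

By (4.3), the factor $\kappa^l\Delta_l-d$ contributes at least $3y_l/8$.

The factor $\kappa^j\Delta_j$ contributes at least $-\frac54\delta^{2l}\kappa^jE|W_l\Delta_j|$. For $j>l$ we use $|W_l\Delta_j|\le qW_l\Delta_l$. Summed over $j>l$, the loss is at most

$$\frac54\cdot\frac{q\kappa}{1-\kappa}\,y_l\le\frac54\cdot\frac{y_l}{31}.$$

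For $j<l$ we use $|W_l\Delta_j|\le(H/\mu)W_j\Delta_j$. Summed over $l>j$, the loss is at most

$$\frac54\cdot\frac H\mu\cdot\frac{\delta^2}{1-\delta^2}\,y_j\le\frac54\cdot\frac{y_j}{255}.$$

The total is therefore at least $\frac14\sum_ly_l$. Finally, $W_l\Delta_l\ge\mu\mathbf 1(t_l\ne s_l)$ and $(\delta^2\kappa)^l\ge q^{-\ell/\sigma}$. □

Next we realize $W$ by nonnegative multipliers.

**Lemma 4.4** *Fix a seed of rate $\sigma$ in dimension $m-2$. There is $c>0$ such that, for every $\ell\ge3$, one can construct in time polynomial in $\ell$ a function $v(t)\in R^m$ with the following properties.*

(i) *$v$ is a sum of rational-valued functions of at most two letters.*

(ii) *For $E\in\mathcal E$ we have $\|E[v]\|\le1$. The first $m-1$ coordinates of $E[v]$ and of $E[\xi(t)v]$ lie in $[1/(4m),1]$, and their last coordinates lie in $[-1,-1/(4m)]$.*

(iii) *For every $\xi\in R$ there are a word $s$ and a unit vector $\lambda\ge0$ such that*

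$$\lambda\cdot E[(\xi(t)-\xi)v(t)]\ge c\,q^{-\ell/\sigma}\sum_lE[\mathbf 1(t_l\ne s_l)],\qquad\forall E\in\mathcal E.$$

*Proof:* Let $\tau>0$ be a small rational constant. With $(\alpha,\beta,\gamma)=\tau\circ P(t)$ and $D=m-2$, set

$$\begin{aligned}2m\,v(t)&=\Big(1,\ 1+\alpha_1,\dots,1+\alpha_D,\ \gamma-(m-1)-\sum_i\alpha_i\Big),\\ \tilde\lambda(t)&=\Big(1+\beta\cdot\alpha-\gamma+\sum_i\beta_i,\ 1-\beta_1,\dots,1-\beta_D,\ 1\Big),\end{aligned}$$

where subscripts now denote coordinates. Direct multiplication gives

$$2m\,\tilde\lambda(s)\cdot v(t)=\tau^2W(P(s),P(t)).$$

Each coordinate of $P(t)$ is a sum of functions of at most two letters, and the maximum norms of these functions have a sum bounded independently of $\ell$. The same holds for $\xi(t)$ with functions of one letter, and $1\le E[\xi(t)]\le32/31$.

Put $v_0=(1,\dots,1,1-m)$. We may thus choose $\tau$, independently of $\ell$, so that $\tilde\lambda(s)\in[1/2,3/2]^m$ and

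$$\|2mE[v]-v_0\|\le\tfrac14,\qquad\|2mE[\xi(t)v]-E[\xi(t)]v_0\|\le\tfrac14 .$$

This gives (i) and (ii). Lemma 4.3 gives (iii) with $\lambda=\tilde\lambda(s)/\|\tilde\lambda(s)\|$. □

### 4.3 Construction of seeds

The second seed below is a lacunary curve with divergent area, a device going back to Young [18]. It is related to the vertical curves of anomalous dimension studied in [2]. The third uses the familiar combination of a binary tree and a random projection for approximating the "greater than" matrix; see [1].

**Lemma 4.5**

(i) $\sigma_2\ge1/2$.

(ii) $\sigma_3>1/2$.

(iii) $\sigma_m\ge1-O(m^{-1/3}\log m)$, *with an absolute implied constant.*

*Proof:* Real points satisfying (4.2) can be perturbed to a rational $(q,\mu/2,2H)$-seed. It therefore suffices to construct real points.

(i) For $D=0$, take $\gamma_a=a/q$, $\mu=1/q$ and $H=1$. The rate tends to $1/2$ as $q\to\infty$.

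(ii) Let $D=1$, let $K$ be a positive integer, and put $\omega_k=100^k$. For $\theta\in[0,1]$ and $k=0,\dots,K$, define $P^k(\theta)$ by

$$\alpha^k=10^{-k}\cos\omega_k\theta,\qquad\beta^k=10^{-k}\sin\omega_k\theta,\qquad\gamma^k=\alpha^k\beta^k/2.$$

Let $P[\theta]=P^0(\theta)\cdots P^K(\theta)\,(0,0,5\theta)$.

Consider two parameters $\theta$ and $\theta+h$ with $h\ne0$. The increments $\Delta\alpha^k$ and $\Delta\beta^k$ are at most $d_k=\min\{10^k|h|,\ 2\cdot10^{-k}\}$ in absolute value, and

$$W(P^k(\theta),P^k(\theta+h))=\frac{\sin\omega_kh}{2\omega_k}+\frac12\Delta\alpha^k\Delta\beta^k.$$

By (4.1),

$$W(P[\theta],P[\theta+h])=5h+\sum_{k=0}^K\Big(\frac{\sin\omega_kh}{2\omega_k}+\zeta_k\Big),\qquad|\zeta_k|\le\frac{d_k^2}2+\frac29\,10^{-k}d_k .$$

Let $\nu$ be the number of indices $k$ with $\omega_k|h|\le1$. For these indices,

$$0.42\le\frac{\sin\omega_kh}{2\omega_kh}\le\frac12,\qquad\frac{|\zeta_k|}{|h|}\le\frac{\omega_k|h|}2+\frac29,$$

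and the numbers $\omega_k|h|$ sum to at most $100/99$. Each remaining summand is at most $3/\omega_k$ in absolute value, and these bounds sum to at most $(300/99)|h|$. Hence

$$(4.4)\qquad1+\frac\nu6\le\frac{W(P[\theta],P[\theta+h])}h\le9+\nu .$$

Take $q=2^{14K}$ and $P_a=P[a/q]$. If $1/q\le|h|\le100^{-K}$, then $\nu=K+1$ and $|W|\ge K/(6q)$. For larger $|h|$ the same bound follows from $|W|\ge|h|$. Since $\nu\le1+\log_{100}(1/|h|)$, we also have $|W|\le11$. Moreover $|\alpha|,|\beta|\le10/9$, and

$$\sum_kd_k\le4|h|^{1/2}\le4|W|^{1/2}.$$

Thus (4.2) holds with $\mu=K/(6q)$ and $H=11$. After perturbation the rate is $\log q/\log(Cq^2/K)$ for an absolute constant $C$. It exceeds $1/2$ once $K>C$.

(iii) Let $q=2^T$ with $T\ge2$, and identify each index $a$ with its binary expansion $a_1\cdots a_T$. Take orthonormal vectors $e_w$ indexed by the nonempty binary strings $w$ of length at most $T$. Put

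$$\alpha_a=\sum_{l=1}^Te_{a_1\cdots a_l},\qquad\beta_a=\sum_{l=1}^T(2a_l-1)\,e_{a_1\cdots a_{l-1}(1-a_l)},\qquad\gamma_a=0.$$

These vectors have norm $\sqrt T$. Only the first differing digit contributes to $\beta_a\cdot\alpha_b$, so $\beta_a\cdot\alpha_b=-\operatorname{sign}(b-a)$.

We use the Johnson–Lindenstrauss lemma [9] in the following form. Given $N\ge2$ vectors and $0<\eta<1$, there is a linear map into dimension $O(\eta^{-2}\log N)$ that changes each of their inner products $u\cdot u'$ by at most $\eta\|u\|\|u'\|$.

Apply it to our $2q$ vectors with $\eta=1/(8T)$. The images lie in dimension $O(T^3)$, have squared norms at most $T+1/8$, and satisfy

$$3/4\le\operatorname{sign}(b-a)\,W(P_a,P_b)\le5/4,\qquad a\ne b.$$

So (4.2) holds with $\mu=3/4$ and $H=3\sqrt T$, and the rate is $T/(T+O(\log T))$. Take $T$ proportional to $m^{1/3}$. □

### 4.4 Accuracy exponent

**Theorem 4.6** *Let $m\ge2$, $p\ge1$ and $0<\sigma'<\sigma_m$. Every algorithm for* MP *with $p$ parameters and $pm$ coupling constraints needs $\Omega(\epsilon^{-p\sigma'})$ convex programs in the worst case, even if it is randomized with success probability $2/3$. In particular,* (1.2) *holds, and $\rho_m$ takes infinitely many values in $(1/2,1)$.*

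*Proof:* Take a seed of rate $\sigma\ge\sigma'$, and apply Lemma 4.4 with $E$ the evaluation at a single word. The pairs $(\xi(t),-v(t))$ then form a $cq^{-\ell/\sigma}$-ladder of length $q^\ell$ with one parameter.

For $p$ parameters, use $p$-tuples of words and block diagonal matrices. Concatenate the $p$ multipliers and divide by $\sqrt p$. Every block contributes a nonnegative amount, so we obtain a $(c/\sqrt p)q^{-\ell/\sigma}$-ladder of length $q^{p\ell}$. Apply Lemma 4.1 with the largest $\ell$ that the tolerance permits.

Thus $\rho_m\ge\sigma_m$, and (1.2) follows from Lemma 4.5 and Theorem 3.2. The last assertion holds because $\rho_m<1$ and $\rho_m\to1$. □

The strong exponential time hypothesis (SETH) [8] asserts that for every $\eta>0$ there is $k$ such that $k$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$. As in [13,14], we encode a truth assignment in the digits of a real number.

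**Theorem 4.7** *Assume SETH. Let $m\ge2$, $p\ge1$ and $0<\sigma'<\sigma_m$. No deterministic algorithm solves the linear instances of* MP *with $p$ parameters and $pm$ coupling constraints in time $\epsilon^{-p\sigma'}$ times a polynomial in the bit length of the instance and of $\epsilon$.*

*Proof:* Fix a seed of rate $\sigma>\sigma'$. Pad a given $k$-CNF formula so that it has $N=p\ell\log_2q$ variables, and regard an assignment as $p$ words of length $\ell$. The truth value of a literal is a function of one letter of one word.

Let $X$ consist of those $(E^1,\dots,E^p)\in\mathcal E^p$ for which, in every clause, the values that the functionals give to the literals sum to at least one. This polytope has polynomial size. If it is empty, the formula is unsatisfiable. Otherwise take $f_0=0$ and the coupling constraints

$$(4.5)\qquad E^i[\xi(t)v(t)]-\xi_i\,E^i[v(t)]\le0,\qquad i=1,\dots,p.$$

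Condition (2.1) follows from Lemma 4.4(ii).

A satisfying assignment $(t^1,\dots,t^p)$ gives a feasible solution: let $E^i$ be evaluation at $t^i$, and let $\xi_i=\xi(t^i)$.

Suppose the formula is unsatisfiable, and take any point of $X$ and any $\xi$. The words $s^i$ that Lemma 4.4(iii) assigns to the $\xi_i$ falsify some clause. A literal of this clause can be true only if its letter differs from the corresponding letter of $s^i$. Hence $E^i[\mathbf 1(t_l\ne s^i_l)]\ge1/k$ for some $i$ and $l$. Some row of (4.5) is then violated by at least $cq^{-\ell/\sigma}/(k\sqrt m)$.

Solving the instance with a suitable rational $\epsilon=\Theta(2^{-N/(p\sigma)})$ therefore decides the formula. This takes time $2^{(\sigma'/\sigma)N}N^{O(1)}$. The ratio $\sigma'/\sigma<1$ does not depend on $k$, which contradicts SETH. □

We return to the multiplicative constraint. As in [12], a point $x\in X$ is $\epsilon$-optimal for P if $f_1(x)f_2(x)\le1+\epsilon$ and $f_0(x)$ does not exceed the optimal value.

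**Corollary 4.8** *For fixed $m\ge2$ and $\Gamma$, problem* P *can be solved with $O(\epsilon^{-m/(m+2)})$ convex programs. For $\Gamma\ge4m$, the lower bound of Theorem 4.6 and, under SETH, that of Theorem 4.7 hold for* P *with $p=1$, even if all $u_i,w_i$ are affine and $f_1$ is a single ratio.*

*Proof:* If (2.2) is violated by at most $\epsilon$, then $f_1f_2\le1+O(\epsilon)$. So the upper bound follows from Theorem 3.2.

By Lemma 4.4(ii), the coupling constraints in both lower bounds have the form (2.2) with $I=\{m\}$ and $\Gamma=4m$. Feasible instances remain feasible as instances of P. Conversely, if $f_1(x)f_2(x)\le1+\epsilon$, then $\xi=f_2(x)$ violates (2.2) by at most $\Gamma\epsilon$. The gaps for the infeasible instances were proved for all real $\xi$, so they carry over up to the factor $\Gamma$. □

The algorithm of [12] uses only the convexity of the level sets of $f_1$ and $f_2$, so it applies to P. Corollary 4.8 shows that its exponent $1$ cannot be lowered uniformly in the number of ratios. Three ratios already rule out the exponent $1/2$.

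We have not found the numerical value of $\rho_m$ for any $m\ge3$. The margin by which our seed places $\rho_3$ above $1/2$ is very small, and $1-\rho_m$ is located only between $2/(m+2)$ and $O(m^{-1/3}\log m)$. We also do not know whether $\sigma_m=\rho_m$. Algorithm B is thus proved optimal, up to a logarithmic factor and a constant rescaling of $\epsilon$, in the number of convex programs; we do not claim that its running time is optimal.
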